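# Asymptotically Optimal Trade-Off Between Probing Energy and Accuracy in Distributed Seeking of Regular Nash Equilibria of Analytic Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study games in which each player acts through stable linear dynamics and observes only a filtered, noisy value of its own cost. Stanković, Johansson and Stipanović proved almost sure convergence of sinusoidal extremum seeking in this setting, without a rate. We modulate the amplitude of their perturbation on a shared clock and average the iterates. For analytic costs and an exponentially stable equilibrium, under Lyapunov and boundedness conditions, we determine the best accuracy attainable with a probing energy $S(k)=o(k)$ of order $k^{1-2\mu}(\ln k)^{-2\nu}$, $0\le\mu<1/4$. With independent Gaussian noise, the local minimax risk (truncated quadratic loss, cost perturbations analytic in a tube of half-width $\tau$) is at least an explicit constant times $1/S(k)+\ln^2k/(4\tau^2k)$, even for centralized schemes. The distributed scheme attains this order. It also attains the constant when the players probe at peak-gain frequencies of their sensors with perturbations whose shape matches the loss. If $S(k)=o(k/\ln^2k)$, the actions converge almost surely and local analyticity suffices. Larger budgets use circular perturbations and costs analytic in the whole tube. No scheme with almost surely convergent actions has risk $O(\ln^2k/k)$.**

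***Index Terms*—Asymptotic efficiency, extremum seeking, mobile sensor networks, Nash equilibrium, noncooperative games, stochastic approximation.**

## I. Introduction

Agents that know their costs only through measurements must move away from an equilibrium in order to locate it. In a mobile sensor network this motion degrades the service being optimized. It is therefore natural to ask how much accuracy a given amount of probing can buy.

Our starting point is Theorem 1 of Stanković, Johansson and Stipanović [1]. It shows that sinusoidal extremum seeking with vanishing gains converges almost surely (a.s.) to a Nash equilibrium, despite measurement noise and unknown stable dynamics. It assumes analytic costs, a Lyapunov function and bounded iterates, and gives no rate. A deterministic local theory appears in [2]. For strongly monotone games without dynamics, payoff-based learning has mean square error $O(k^{-1/3})$ in [3] and, up to logarithms, $O(k^{-1/2})$ in [4], [5]. The latter order cannot be improved for the actions themselves [6], [7].

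A separately reported estimate can converge faster. For a single $\beta$-smooth cost, the optimal mean square error has order $k^{-(\beta-1)/\beta}$ [8], [10], [12], and Bach and Perchet [11] reach first-order rates up to logarithms by letting $\beta$ grow. These results place no budget on probing. Recent work gives sharp regret constants in a parametric probing model [13] and regret–inference trade-offs in bandit models, including Hölder classes [14].

In this paper we determine the trade-off for analytic games. Let $S(k)$ bound each agent's accumulated squared distance from its equilibrium action. Under the assumptions of Section II, and for the budgets (2), the optimal local minimax squared error has order
$$\varepsilon(k)^2=\frac1{S(k)}+\frac{\ln^2k}{4\tau^2k},$$
where $\tau$ is the width of analyticity. Theorem 1 gives the upper bound for a modification of the scheme of [1]. Theorem 2 gives a lower bound for all schemes under Gaussian noise. Their constants coincide under the conditions of Corollary 1. To our knowledge, this law is new even for one agent without dynamics.

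Several ingredients are borrowed. Cancelling bias with several amplitudes, and optimizing their design, are due to Fabian [8], [9]. Our quadrature rule is an energy-constrained deformation of M. Riesz's formula [15], in the spirit of Bernstein inequalities with majorants [16]. Iterate averaging comes from [17], [18]. The lower bound follows the local asymptotic minimax method [19]. Sharp constants for analytic classes under nonadaptive observation go back to work such as [20].

Section II describes the algorithm, and Section III proves the two theorems. Section IV discusses their scope, and Section V applies them to connectivity control.

## II. Nash Equilibrium Seeking Algorithm

Agent $i\in\{1,\dots,N\}$ issues a command $v_i(k)\in\mathbb R^2$. Its action and measurement are
$$u_i(k)=F_i(z)[v_i(k)],\qquad y_i(k)=G_i(z)[J_i(u(k))]+n_i(k),\tag{1}$$
with fixed initial filter states. The cost $J_i$ depends on $u_i$ and on the actions of a neighbor set $\mathcal N_i$. We write $g=(\nabla_iJ_i)_{i=1}^N$ and $C(\phi)=[\cos\phi,\ \sin\phi]^T$. The equilibrium is $u^*$, and $\mathrm j$ is the imaginary unit.

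Fix $r_0>0$, $\mu\in[0,1/4)$ and $\nu\in\mathbb R$, with $\nu>0$ if $\mu=0$. The probing budget is
$$r(k)=r_0k^{-\mu}(\ln(k+1))^{-\nu},\qquad S(k)=\sum_{k'\le k}r(k')^2.\tag{2}$$
A scheme *respects the budget* if
$$\limsup_{k\to\infty}\frac1{S(k)}\sum_{k'\le k}\|u_i(k')-u_i^*\|^2\le1\quad\text{a.s., for every }i.\tag{3}$$

*Amplitude Design:* Given an integer $d\ge1$, a peak amplitude $\alpha>0$ and a root mean square amplitude $r>0$, put $\beta=\alpha^2/(dr^2)$ and
$$\upsilon(\vartheta)=2\tan\frac\vartheta2,\qquad \Phi=d\vartheta+\arctan(\beta\upsilon),\qquad \psi=\sin d\vartheta+\beta\upsilon\cos d\vartheta.$$
On $(-\pi,\pi)$, $\Phi$ increases from $-(d+\frac12)\pi$ to $(d+\frac12)\pi$. Hence $\cos\Phi$ has $2d$ zeros $\vartheta_m$ there. Define amplitudes, demodulation gains and dwell fractions by
$$a_m=\alpha\sin\vartheta_m,\quad w_m=\frac d\alpha\psi(\vartheta_m),\quad q_m=\frac1{4d\sin^2(\vartheta_m/2)\,\psi(\vartheta_m)^2\,\Phi'(\vartheta_m)}.\tag{4}$$

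*The Loop:* Each agent has a frequency $\omega_i$, a phase $\varphi_i$, a gain $\chi_i>0$, a closed convex set $\mathcal P_i\subseteq\mathbb R^2$, and an invertible matrix $A_i$ with $\operatorname{tr}A_iA_i^T=2$. The circular perturbation of [1] is $A_i=I$. Let $P$ be a common integer period of the sinusoids.

Time is divided into rounds $t=1,2,\dots$, starting at times $k_t$. Put $\ell_t=e^{\sqrt t}$, $\gamma_t=t^{-1/4}$ and $r_t=r(k_t)$. Round $t$ uses the design (4) with parameters $(d_t,\alpha_t,r_t)$ and consists of $2d_t$ blocks. Block $m$ has $t$ settling steps, followed by a set $\mathcal M_m$ of $L_m=P\lceil q_m\ell_t/P\rceil$ measuring steps. Starting from $p_{i,1}\in\mathcal P_i$, agent $i$ runs
$$v_i(k)=p_{i,t}+a_mA_iC(\omega_ik)\quad\text{in block }m,\tag{5}$$
$$Y_{i,t}=\sum_m\frac{2q_mw_m}{L_m}\sum_{k\in\mathcal M_m}A_i^{-T}C(\omega_ik-\varphi_i)\,y_i(k),\tag{6}$$
$$p_{i,t+1}=\Pi_{\mathcal P_i}(p_{i,t}-\gamma_t\chi_iY_{i,t}),\tag{7}$$
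where $\Pi$ is Euclidean projection. No messages are exchanged.

The nominal action is $x_{i,t}=F_i(1)p_{i,t}\in X_i:=F_i(1)\mathcal P_i$, and $X=\prod_iX_i$. With $\kappa_t$ specified below, the estimate is
$$\hat u(k)=\frac1{I_t}\sum_{s\le t}\pi_sx_s\quad(k_t\le k<k_{t+1}),\qquad \pi_t=\frac{\ell_t}{\kappa_t^2},\quad I_t=\sum_{s\le t}\pi_s.\tag{8}$$
Agent $i$ stores the corresponding average of its own commands, under which its action would settle at $\hat u_i$.

*Tuning I* applies when $r(k)\ln k\to0$, that is, when $\mu>0$ or $\nu>1$. Take $d_t=\lceil\sqrt t\rceil$, $\kappa_t=1/r_t$, and any $\alpha_t\to0$ with $\alpha_t/(d_tr_t)\to\infty$, for example $\alpha_t=\sqrt{d_tr_t}$.

*Tuning II* applies when $\mu=0$ and $0<\nu\le1$. Take $A_i=I$ and
$$\alpha_t=\ln(t+1),\qquad d_t=\left\lceil\frac{\sqrt t/2+t^{1/4}}{\operatorname{arsinh}(\tau/\alpha_t)}\right\rceil,\qquad \kappa_t^2=\frac1{r_t^2}+\frac t{4\tau^2}.$$

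*Assumptions on the Noise and the Dynamics:*

(A.1) The noise is a martingale difference sequence, and the conditional variance of $n_i(k)$ is at most $\sigma_i^2$.

(A.2) $F_i$ and $G_i$ are scalar, real, proper, asymptotically stable rational filters. The $\omega_i\in(0,\pi)$ are rational multiples of $\pi$, with $\omega_i\ne\omega_l$ for $l\in\mathcal N_i$. Both $F_i(1)$ and $\theta_i:=e^{\mathrm j\varphi_i}F_i(e^{\mathrm j\omega_i})G_i(e^{\mathrm j\omega_i})$ are nonzero. Each action is measured in units for which $|F_i(e^{\mathrm j\omega_i})|=1$.

Define $K=\operatorname{diag}\{\chi_iF_i(1)M_i\}$, where
$$M_i=A_i^{-T}\Theta_iA_i^T,\qquad\Theta_i=\begin{bmatrix}\operatorname{Re}\theta_i&\operatorname{Im}\theta_i\\-\operatorname{Im}\theta_i&\operatorname{Re}\theta_i\end{bmatrix}.$$
For $A_i=I$ this is the matrix $K$ of [1], with the washout filter absorbed into $\chi_i$ and $\varphi_i$.

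*Assumptions Related to Convergence:*

(A.3) Each $J_i$ has a locally Lipschitz gradient and is convex in $u_i$, and $g(u^*)=0$.

(A.4) There are a compact set $B\subseteq X$, with $u^*$ in its interior, and a $C^1$ function $V$ such that $\nabla V^TKg>0$ on $B\setminus\{u^*\}$ and $V(\Pi_Xx)\le V(x)$ for all $x$. Moreover, $x_t\in B$ for all $t$ a.s.

For $X=\mathbb R^{2N}$, (A.4) is the analogue of the boundedness and Lyapunov assumptions of [1]. If $X$ is compact and $B=X$, its last clause is automatic.

*Assumptions Related to the Rate:*

(A.5) The costs are real analytic near $u^*$, $\nabla^2_{ii}J_i(u^*)>0$, and the Jacobian $R=Dg(u^*)$ is invertible.

(A.6) The matrix $-KR$ is Hurwitz, and the noises of different agents are conditionally uncorrelated.

(A.7) (Tuning II only.) Each $J_i$ extends holomorphically to the tube $\mathcal T=\{z\in\mathbb C^{2N}:\|\operatorname{Im}z_l\|<\tau\text{ for all agents }l\}$, where it is bounded by a polynomial in $\|z\|$.

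*The Risk:* Fix $\tau>0$. In Tuning I it is arbitrary and is not used by the agents. Let $\mathcal H(\delta)$ consist of all $h=(h_1,\dots,h_N)$ such that $h_i$ is holomorphic and bounded by $\delta$ on $\mathcal T$, is real on $\mathbb R^{2N}$, and depends only on the actions of $\{i\}\cup\mathcal N_i$. By Cauchy's estimates, its derivatives of any fixed order are $O(\delta)$ on $\mathbb R^{2N}$.

Under (A.3) and (A.5), for small $\delta$, the field $g^h$ of the game $J+h$ has a unique zero $u^h$ near $u^*$. This zero is a Nash equilibrium. Indeed, $J_i+h_i$ is convex in $u_i$ in a fixed small ball, and convexity of $J_i$ makes all deviations outside that ball worse by a fixed margin.

For $Q\ge0$, with $\|x\|_Q^2=x^TQx$, and a positive sequence $\epsilon$, define
$$\mathcal R_Q^+(\epsilon)=\lim_{\delta\downarrow0}\lim_{L\uparrow\infty}\limsup_{k\to\infty}\sup_{h\in\mathcal H(\delta)}E_h\min\left\{L,\frac{\|\hat u(k)-u^h\|_Q^2}{\epsilon(k)^2}\right\}.$$
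Define $\mathcal R_Q^-$ in the same way with $\liminf$. Let $W_i$ be the $i$th diagonal $2\times2$ block of $W=R^{-T}QR^{-1}$, and put
$$\Gamma_i=\frac{2\sigma_i^2(A_iA_i^T)^{-1}}{|G_i(e^{\mathrm j\omega_i})|^2},\qquad\Lambda_Q=\sum_i\frac{\sigma_i^2(\operatorname{tr}W_i^{1/2})^2}{\|G_i\|_\infty^2}.$$

## III. Convergence Analysis

We use four lemmas, proved in the Appendix. Lemma 1 is the source of the two terms in $\varepsilon(k)^2$. Lemma 2 reduces a round to a stochastic approximation step, and Lemma 3 brings the iterates near $u^*$. Lemma 4 is the information bound. Write $\Delta_t=\pi_t^{-1/2}$, and let $\operatorname{poly}(t)$ denote a quantity bounded by a polynomial in $t$.

*Lemma 1:* The design (4) satisfies $q_m>0$, $|a_m|\le\alpha$ and
$$\sum_mq_m=1,\qquad\sum_mq_ma_m^2\le r^2,\qquad\sum_mq_mw_m^2\le\frac1{r^2}+\frac{d^2}{\alpha^2}.$$
Moreover, $\sum_mq_mw_mf(a_m)=f'(0)$ for every polynomial $f$ of degree at most $d$.

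*Lemma 2:* Assume (A.1)–(A.3), and (A.7) in Tuning II.

a) For $k_t\le k\le k_{t+1}$ we have $t\sim\ln^2k$, $\sum_{s\le t}\ell_sr_s^2\sim S(k)$ and $I_t\sim\varepsilon(k)^{-2}$. Also,
$$\frac{\pi_{t+1}}{\pi_t}=1+\frac{1-2\mu+o(1)}{2\sqrt t}.\tag{9}$$

b) In the game $J+h$, as long as the iterates remain in a fixed compact set $B$,
$$x_{t+1}=\Pi_X\big(x_t-\gamma_tK(g^h(x_t)+b_t+\xi_t)\big).\tag{10}$$
Here $\xi_t$ is a deterministic linear function of the noise in round $t$, with $E\xi_{i,t}\xi_{i,t}^T\le(1+o(1))\Delta_t^2\Gamma_i$, and $\|b_t\|$ is bounded by a deterministic null sequence. Under (A.5) there is $\eta_0>0$ such that $\|b_t\|\le\Delta_t/t$ whenever $t$ is large and $\|x_t-u^*\|\le\eta_0$. All bounds are uniform in $h\in\mathcal H(1)$.

*Lemma 3:* Let $B$ and $V$ be as in (A.4). For each $\eta>0$ there is $\delta_0>0$ with the following property. For every $t_0$ there is $t_1$ such that any sequence in $B$ satisfying
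$$x_{t+1}=\Pi_X\big(x_t-\gamma_tK(g(x_t)+e_t)\big),\qquad\|e_t\|\le\delta_0\quad(t\ge t_0),$$
also satisfies $\|x_t-u^*\|\le\eta$ for all $t\ge t_1$.

For the lower bounds, a *scheme* is any rule that chooses $v(k)$ and $\hat u(k)$ from the earlier measurements of all agents and independent randomization. It may use $J$, the filters and their initial states, but not $h$. The *Gaussian setting* is (1) with stable filters, (A.3), (A.5), and independent $N(0,\sigma_i^2)$ noises with $\sigma_i>0$.

*Lemma 4:* Consider a scheme in the Gaussian setting. Let $\psi_k$ be odd entire functions, real on $\mathbb R$, with $\epsilon_k:=\psi_k'(0)>0$. Suppose that

(B.1) $\sup_{|\operatorname{Im}s|\le\tau}|\psi_k(s)|\to0$;

(B.2) in the game $J$, with probability tending to one, $\sum_{k'\le k}\psi_k(\|u_i(k')-u_i^*\|)^2\le1$ for all $i$.

Then $\mathcal R_Q^-(\epsilon)\ge\Lambda_Q$.

**Theorem 1:** Consider (1), (5)–(8) under (A.1)–(A.4), with Tuning I, or with Tuning II and (A.7).

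a) $x_t\to u^*$ a.s. In Tuning I, the actions $u(k)$ also converge to $u^*$ a.s.

b) If (A.5) and (A.6) hold as well, the scheme respects the budget (3), and $\|\hat u(k)-u^*\|=O(\varepsilon(k)\ln^{5/2}k)$ a.s.

c) If, in addition, the iterates stay in $B$ a.s. in all games of some $\mathcal H(\delta)$, as is automatic when $B=X$, then
$$\mathcal R_Q^+(\varepsilon)\le\sum_i\operatorname{tr}(W_i\Gamma_i)\quad\text{for every }Q\ge0.$$

*Proof:* We use two elementary facts about nonnegative sequences.

(F.1) If $\zeta_{t+1}/\zeta_t=1+(c+o(1))/\sqrt t$ with $c>0$, then $\sum_{s\le t}\zeta_s\sim\sqrt t\,\zeta_t/c$. This is the Stolz–Cesàro theorem.

(F.2) If $f_{t+1}\le(1-c\gamma_t)f_t+O(\gamma_t\zeta_t)$ with $c>0$ and $\zeta_{t+1}/\zeta_t=1+O(t^{-1/2})$, then $f_t=O(\zeta_t)$. This follows by induction, because $t^{-1/2}=o(\gamma_t)$.

In particular, (9) gives $I_t\asymp\sqrt t\,\pi_t$ and shows that $\Delta_t$ decays faster than any power of $t$.

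By Chebyshev's inequality, the event
$$\mathcal E=\{\|\xi_t\|\le t\Delta_t\text{ for all }t\ge t_0\}$$
has probability $1-O(1/t_0)$, uniformly in $h$. Hence $b_t+\xi_t\to0$ a.s., and Lemma 3 gives $x_t\to u^*$ when $h=0$. In Tuning I the perturbations vanish, so stability of $F_i$ gives $u(k)\to u^*$. This proves a).

Now assume (A.5) and (A.6). Put $R_h=Dg^h(u^h)$ and $\tilde x_t=x_t-u^h$. The Lyapunov equation for $-KR$ provides an inner-product norm $|\cdot|$ and constants $c,\eta>0$ such that
$$|(I-\gamma KR_h)z|\le(1-c\gamma)|z|,\qquad|x-u^h-\gamma Kg^h(x)|\le(1-c\gamma)|x-u^h|\tag{11}$$
for all $z$, all $\|x-u^*\|\le\eta$, and all small $\gamma$ and $\delta$. We take $\eta\le\eta_0$ so small that the ball of radius $2\eta$ about $u^*$ lies in $X$. We then reduce $\delta$ until $\|g^h-g\|\le\delta_0/2$, where $\delta_0$ is given by Lemma 3.

Fix a large $t_0$. Constants below may depend on $t_0$, but not on $h$. By Lemma 3 there is a deterministic $t_1\ge t_0$ such that, on $\mathcal E$ and for $t\ge t_1$, we have $\|x_t-u^*\|\le\eta$ and the projection in (10) is inactive. Then (11) and (F.2) give
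$$\|\tilde x_t\|=O(t\Delta_t)\quad\text{on }\mathcal E.\tag{12}$$
For $h=0$, this bound therefore holds a.s. with a random constant. By (F.1),
$$\|\hat u(k)-u^*\|=O(t\Delta_t)=O(t^{5/4}I_t^{-1/2}),$$
which is the rate in b).

To verify (3), let $k$ lie in round $t$. The settling steps up to that round contribute $\operatorname{poly}(t)$ to the energy. In a measuring step of round $s$, $u_i-u_i^*$ is the sum of three terms: the steady sinusoid, $\tilde x_{i,s}$, and a transient that is exponentially small in $s$.

Since $\operatorname{tr}A_iA_i^T=2$, the sinusoids of round $s$ have energy
$$\sum_mL_ma_m^2\le\ell_sr_s^2+2d_sP\alpha_s^2.$$
These sum to at most $(1+o(1))S(k)$. By (12), the terms $\tilde x_{i,s}$ have total energy
$$\sum_{s\le t}O(s^2\kappa_s^2)\le k^{2\mu+o(1)}.$$
This is $o(S(k))$, because $S(k)=k^{1-2\mu+o(1)}$ and $\mu<1/4$. The transients have finite total energy. Minkowski's inequality now gives (3).

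For c), (12) shows that the quadratic remainder of $g^h$ is $O(t^2\Delta_t^2)=o(\Delta_t/t)$. Thus, on $\mathcal E$ and for $t\ge t_1$,
$$\tilde x_{t+1}=(I-\gamma_tKR_h)\tilde x_t-\gamma_tK\big(\xi_t+O(\Delta_t/t)\big).$$
On the whole probability space, define $z_{t_1}=0$ and
$$z_{t+1}=(I-\gamma_tKR_h)z_t-\gamma_tK\xi_t.$$
By (11), (F.2) and orthogonality of the $\xi_t$,
$$E\|z_t\|^2=O(\gamma_t\Delta_t^2),\qquad\|\tilde x_t-z_t\|=O(\Delta_t/t)\ \text{ on }\mathcal E.$$
Consequently, on $\mathcal E$, replacing $\sum_{s\le t}\pi_s\tilde x_s$ by $\sum_{s=t_1}^t\pi_sz_s$ causes an error $O(1+t^{-1/2}\sqrt{\pi_t})=o(\sqrt{I_t})$. The recursion for $z_t$ gives
$$R_h\sum_{s=t_1}^t\pi_sz_s=-\sum_{s=t_1}^t\pi_s\xi_s+K^{-1}\sum_{s=t_1}^t\frac{\pi_s}{\gamma_s}(z_s-z_{s+1}).\tag{13}$$
By (9), successive differences of $\pi_s/\gamma_s$ are $O(s^{-1/2}\pi_s/\gamma_s)$. Summation by parts and (F.1) bound the $L^2$ norm of the last sum by
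$$O\Big(t^{1/8}\sqrt{\pi_t}+\sum_{s\le t}s^{-3/8}\sqrt{\pi_s}\Big)=O(t^{1/8}\sqrt{\pi_t})=o(\sqrt{I_t}).$$
By (A.6) and Lemma 2, the first sum on the right of (13) has covariance at most $(1+o(1))I_t\Gamma$, where $\Gamma=\operatorname{diag}\{\Gamma_i\}$. Since $I_t\sim\varepsilon(k)^{-2}$,
$$E_h\min\left\{L,\frac{\|\hat u(k)-u^h\|_Q^2}{\varepsilon(k)^2}\right\}\le L\Pr(\mathcal E^c)+\operatorname{tr}(R_h^{-T}QR_h^{-1}\Gamma)+o(1),$$
uniformly in $h$. Let $k\to\infty$, then $t_0\to\infty$, $L\to\infty$ and $\delta\to0$. ∎

**Theorem 2:** Consider any scheme in the Gaussian setting.

a) Let $S(k)\to\infty$ be any positive sequence. If (3) holds in the game $J$, then $\mathcal R_Q^-(\varepsilon)\ge\Lambda_Q$.

b) If $u(k)\to u^*$ a.s. in the game $J$ and $Q\ne0$, then $\mathcal R_Q^-(k^{-1/2}\ln k)=\infty$.

*Proof:* For a), fix $\eta\in(0,1)$. Write $S=S(k)$ and $S'=\min\{S,k\}$, and set
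$$\Omega=\frac{(1-\eta)\ln S'}{2\tau},\qquad\beta=\frac k{\Omega S},\qquad\psi_k(s)=\frac{\sin\Omega s+\beta\sin s\cos\Omega s}{\sqrt{(1+\eta)(k+\beta^2S)}}.$$
For real $s$, the squared numerator is at most $1+\beta^2s^2$ by Cauchy–Schwarz. Hence (3) implies (B.2). On the strip,
$$|\psi_k|\le\frac{(1+\beta)e^{(\Omega+1)\tau}}{\sqrt{k+\beta^2S}}\le2e^\tau(S')^{-\eta/2}\to0,$$
which is (B.1). Since $k+\beta^2S=k(\Omega+\beta)/\Omega$,
$$(1+\eta)\epsilon_k^2=\frac{(\Omega+\beta)^2}{k+\beta^2S}=\frac{\Omega^2}k+\frac1S.$$
If $S\ge k/\ln^3k$, then $\ln S'\sim\ln k$. Otherwise $1/S$ dominates $\ln^2k/k$. Therefore
$$\liminf_k\frac{\epsilon_k^2}{\varepsilon(k)^2}\ge\frac{(1-\eta)^2}{1+\eta}.$$
Apply Lemma 4 and let $\eta\to0$.

For b), fix $a\in(0,1)$ and put $H=3e^\tau/a$. Let $d$ be the largest odd integer not exceeding $\ln k/(4\ln H)$. With $T_d$ the Chebyshev polynomial, take
$$\psi_k(s)=\pm\frac{T_d(a^{-1}\sin s)}{\sqrt{2k}},\qquad\epsilon_k=\frac d{a\sqrt{2k}}.$$
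Since $|T_d(w)|\le(|w|+\sqrt{|w|^2+1})^d$, the numerator is at most $H^d\le k^{1/4}$ on the strip. This gives (B.1).

The numerator is at most $1$ in modulus on $[-a,a]$. The number $N_a$ of times at which some $\|u_i-u_i^*\|$ exceeds $a$ is finite a.s. The sums in (B.2) are thus at most $(k+N_a\sqrt k)/(2k)$, and (B.2) holds. Lemma 4 yields
$$\mathcal R_Q^-(k^{-1/2}\ln k)\ge\frac{\Lambda_Q}{32a^2\ln^2(3e^\tau/a)}.$$
As $\Lambda_Q>0$, the right side diverges when $a\to0$. ∎

*Corollary 1:* Assume the Gaussian setting and the hypotheses of Theorem 1c). Suppose that, for every $i$, $|G_i(e^{\mathrm j\omega_i})|=\|G_i\|_\infty$ and $W_i^{1/2}$ is a scalar multiple of $A_iA_i^T$. Then the proposed scheme satisfies
$$\mathcal R_Q^+(\varepsilon)=\mathcal R_Q^-(\varepsilon)=\Lambda_Q,$$
and no scheme respecting the budget does better.

*Proof:* If $W_i^{1/2}=cA_iA_i^T$, then $2\operatorname{tr}(W_i(A_iA_i^T)^{-1})=4c^2=(\operatorname{tr}W_i^{1/2})^2$. The bounds in Theorems 1c) and 2a) therefore agree. ∎

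*Remark 1 (Comparison With the Original Theorem):* With Tuning I, Theorem 1a) has the conclusion of [1, Theorem 1], with locally Lipschitz gradients in place of analyticity and martingale noise in place of independent noise. Parts b) and c) add the rate and its constant. They concern the modified loop (5)–(8), whose rounds require a shared clock.

## IV. Discussion

*1) The Three Regimes:* If $S(k)=o(k/\ln^2k)$, then $\varepsilon(k)^2\sim1/S(k)$. This includes power-law amplitudes with any exponent $0<\mu<1/4$, and the agents need no information about $\tau$. If $r(k)\sim r_0/\ln k$, both terms matter:
$$\varepsilon(k)^2\sim\Big(\frac1{r_0^2}+\frac1{4\tau^2}\Big)\frac{\ln^2k}k.$$
For larger budgets, further energy brings no first-order improvement.

*2) The Price of Convergent Actions:* With $\mu=0$, Tuning I keeps a.s. convergence of the actions and has risk of order $\ln^{2\nu}k/k$, for any $\nu>1$. Theorem 2b) excludes $\nu=1$ for every scheme with that property.

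*3) Choice of the Loss:* For $Q=R^T\operatorname{diag}\{c_iI_2\}R$ with $c_i\ge0$, the loss is a weighted sum of the agents' squared linearized first-order residuals, and $W_i=c_iI_2$. Circular perturbations at peak-gain frequencies are then optimal for all weights simultaneously. Agent $i$ has constant $4\sigma_i^2/\|G_i\|_\infty^2$, whatever the size of the network, and centralization cannot lower it.

For general $Q$, circular perturbations at those frequencies lose at most a factor of two, since $\operatorname{tr}W_i\le(\operatorname{tr}W_i^{1/2})^2$. In Tuning I, for $Q>0$, the loss is removed by choosing $A_iA_i^T=2W_i^{1/2}/\operatorname{tr}W_i^{1/2}$. This choice requires knowledge of $W_i$, and it leaves $K$ unchanged when the $\theta_i$ are real.

*4) Limitations:* The results are asymptotic, and the minimax statements use truncated loss. Tuning II requires $\tau$, and its rare large probes prevent convergence of the actions. We do not determine the exact constant for $\mu\ge1/4$, or in Tuning II when some $W_i$ is not a scalar matrix.

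## V. Application to Mobile Sensor Networks

As shown in [1, Sec. V-A], velocity-actuated vehicles reduce to (1) with constant $F_i$. Take $F_i=G_i=1$ and the connectivity costs
$$J_i(u)=\|u_i-\bar u_i\|^2+\sum_{l\in\mathcal N_i}m_{il}\|u_i-u_l\|^2,\qquad m_{il}=m_{li}\ge0,$$
where $\bar u_i$ is the preferred position of vehicle $i$. Let $\mathcal L$ be the Laplacian of the weights $m_{il}$.

*Corollary 2:* Let the noises be independent $N(0,\sigma_i^2)$ with $\sigma_i>0$, and choose frequencies as in (A.2). Take $A_i=I$, $\varphi_i=0$, $\chi_i=1$, and compact convex sets $\mathcal P_i$ containing $u_i^*$ in their interiors. For every budget (2), the proposed scheme attains the optimal value
$$\mathcal R_I^\pm(\varepsilon)=\sum_i\sigma_i^2\big[(I+\mathcal L)^{-2}\big]_{ii}.$$

*Proof:* Here $K=I$ and $R=2(I+\mathcal L)\otimes I_2>0$. Assumption (A.4) holds with $B=X$ and $V=\|x-u^*\|^2$, and polynomial costs satisfy (A.7). Since $W_i=\frac14[(I+\mathcal L)^{-2}]_{ii}I_2$, Corollary 1 applies. ∎

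For the three-node path and the noise variance $0.1$ of [1, Example 1], $\mathcal L$ has eigenvalues $0,1,3$, and the constant is $21/160$.

## VI. Conclusion

For analytic games satisfying the stated stability and boundedness conditions, amplitude modulation of sinusoidal probing attains the optimal order $1/S(k)+\ln^2k/(4\tau^2k)$ for the budgets (2). Under the conditions of Corollary 1 it attains the optimal constant. It remains open whether the same performance is possible without a shared clock, or without knowledge of $\tau$ at large budgets.

## Appendix

*Proof of Lemma 1:* Let $U(\vartheta)=\cos d\vartheta-\beta\upsilon\sin d\vartheta$. Since $\upsilon\sin d\vartheta=2(1-\cos\vartheta)\sin d\vartheta/\sin\vartheta$, $U$ is an even trigonometric polynomial with leading term $(1+2\beta)\cos d\vartheta$. Also $U(0)=1$ and $U(\pi)=(-1)^d(1+4\beta d)$. On $(-\pi,\pi)$,
$$U+\mathrm j\psi=(1+\mathrm j\beta\upsilon)e^{\mathrm jd\vartheta}=\sqrt{1+\beta^2\upsilon^2}\,e^{\mathrm j\Phi}.$$
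Thus the $2d$ points $\vartheta_m$ are all the zeros of $U$ modulo $2\pi$, and at these points
$$U'=-\psi\Phi',\qquad\psi^2=1+\beta^2\upsilon^2,\qquad\psi\sin d\vartheta=1.\tag{14}$$

Let $f$ be a trigonometric polynomial of degree at most $d$. The periodic function $f/(4U\sin^2(\vartheta/2))$ tends uniformly to zero as $|\operatorname{Im}\vartheta|\to\infty$, so its residues over one period sum to zero. The residue at $0$ is $f'(0)$. By (14) we obtain
$$f'(0)=d\sum_mq_m\psi(\vartheta_m)f(\vartheta_m).$$
Taking $f=\sin d\vartheta$ gives $\sum q_m=1$. Taking $f$ to be a polynomial in $\alpha\sin\vartheta$ gives the differentiation formula.

The residue argument also applies to $f=\psi$. There is then one more pole, at $\pi$, with residue $-\beta/(1+4\beta d)$. Hence
$$d\sum_mq_m\psi(\vartheta_m)^2=d+\beta-\frac\beta{1+4\beta d}\le d+\beta.$$
This gives $\sum q_mw_m^2\le(d^2+d\beta)/\alpha^2=d^2/\alpha^2+1/r^2$. By (14) it also gives $\sum q_m\upsilon(\vartheta_m)^2\le1/(\beta d)$. Since $|\sin\vartheta|\le|\upsilon|$, we conclude that $\sum q_ma_m^2\le r^2$. ∎

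*Proof of Lemma 2:* a) Round $t$ has length $\ell_t+\operatorname{poly}(t)$. By (F.1), $k_t\sim2\sqrt t\,\ell_t$ and $k_{t+1}/k_t=1+(1+o(1))/(2\sqrt t)$. This gives $t\sim\ln^2k$ and (9). It also shows that $r(k)/r_t\to1$ uniformly within a round, so
$$\sum_{s\le t}\ell_sr_s^2\sim S(k)\sim\frac{kr(k)^2}{1-2\mu}.$$
In Tuning I the left side is $I_t$, and $\ln^2k/k=o(1/S(k))$. In Tuning II, $I_t\sim2\sqrt t\,\pi_t\sim k/\kappa_t^2\sim\varepsilon(k)^{-2}$.

b) In both tunings, Lemma 1 gives $\sum q_mw_m^2\le(1+o(1))\kappa_t^2$, and hence $\sum q_m|w_m|=O(\kappa_t)$. Let $M_i\xi_{i,t}$ be the contribution of $n_i$ to (6). We have $M_i^{-1}A_i^{-T}=A_i^{-T}\Theta_i^{-1}$ and $L_m\ge q_m\ell_t$, and $CC^T$ has period average $I/2$. The covariance bound follows.

Write $J_i$ for $J_i+h_i$, and let $D(k)$ have blocks $A_lC(\omega_lk+\arg F_l(e^{\mathrm j\omega_l}))$. Let $(\bar g_{i,s})_{s\ge0}$ be the impulse response of $G_i$. The steady demodulated output at nominal action $x$ and amplitude $a$ is
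$$\bar Y_i(x,a)=\frac2P\sum_{k=1}^PA_i^{-T}C(\omega_ik-\varphi_i)\sum_{s\ge0}\bar g_{i,s}J_i(x+aD(k-s)).$$
Differentiate at $a=0$. Terms at the neighbors' frequencies average to zero by (A.2). The period average of $2C(\omega_ik+\phi)C(\omega_ik+\phi')^T$ is the rotation through $\phi-\phi'$. Therefore
$$\partial_a\bar Y_i(x,0)=M_i\nabla_iJ_i(x).$$

Up to round $t$, the commands and filter states, and the costs and their gradients on the region visited, are $\operatorname{poly}(t)$. Half of the settling period suffices for $F$, and the other half for $G_i$, to approach their periodic regimes exponentially in $t$. Hence, for some $\rho_0<1$,
$$Y_{i,t}=\sum_mq_mw_m\bar Y_i(x_t,a_m)+M_i\xi_{i,t}+O(\kappa_t\operatorname{poly}(t)\rho_0^t).$$
The last term is $o(\Delta_t/t)$, because $\Delta_t=\kappa_te^{-\sqrt t/2}$. It remains to bound the quadrature error $\sum_mq_mw_m\bar Y_i(x_t,a_m)-\partial_a\bar Y_i(x_t,0)$.

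In Tuning I, $\bar Y_i(x,a)$ differs from its first-order Taylor polynomial in $a$ by $O(a^2)$, uniformly on $B$. By Lemma 1 and Cauchy–Schwarz, the error is
$$O\Big(\sum_mq_m|w_m|a_m^2\Big)=O(\alpha_t\kappa_tr_t)=O(\alpha_t).$$
Under (A.5), for $x$ near $u^*$, $\bar Y_i(x,\cdot)$ is holomorphic and uniformly bounded in a fixed disc $|a|<a_0$. Subtracting its Taylor polynomial of degree $d_t$ leaves an error $O(\kappa_t(\alpha_t/a_0)^{d_t})=o(\Delta_t/t)$.

In Tuning II, the blocks of $D(k)$ are unit vectors, so $\bar Y_i(x,\cdot)$ is holomorphic for $|\operatorname{Im}a|<\tau$. It is bounded by $\operatorname{poly}(t)$ in the open ellipse with foci $\pm\alpha_t$ and semiminor axis $\tau$.

We use Bernstein's bound [21, Theorem 8.1]: a function holomorphic and bounded by $M$ in the open ellipse with foci $\pm1$ and semiaxis sum $\rho$ has Chebyshev coefficients of modulus at most $2M\rho^{-s}$. After scaling by $\alpha_t$, we have $\ln\rho=\operatorname{arsinh}(\tau/\alpha_t)$. The quadrature error on $T_s(a/\alpha_t)$ is zero for $s\le d_t$, and is $O(\kappa_t)+s/\alpha_t$ otherwise. The total error is therefore at most
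$$\kappa_t\operatorname{poly}(t)\rho^{-d_t}\le\Delta_t\operatorname{poly}(t)e^{-t^{1/4}}=o(\Delta_t/t),$$
uniformly on $B$. Multiplying (7) by $F_i(1)$ gives (10). ∎

*Proof of Lemma 3:* We may assume that the closed ball of radius $\eta$ about $u^*$ lies in $B$. For $\delta_0\le1$, the steps have length at most $c_0\gamma_t$ for a constant $c_0$. For $0<\rho\le\eta$, let $f(\rho)>0$ be the minimum of $\nabla V^TKg$ over points of $B$ at distance at least $\rho$ from $u^*$. Choose $\rho<\eta/4$ so that the oscillation of $V$ on the ball of radius $2\rho$ is less than $3\eta f(\eta/4)/(8c_0)$.

Take $\delta_0$ small and $t$ large. By (A.4) and uniform continuity of $\nabla V$ on compact sets, the steps are shorter than $\rho$, and
$$V(x_{t+1})\le V(x_t)-\tfrac12\gamma_t(\nabla V^TKg)(x_t)\quad\text{if }\|x_t-u^*\|\ge\rho.$$
Since $V$ is bounded on $B$ and $\sum\gamma_t=\infty$, the sequence visits the $\rho$-ball before a time $t_1$ that does not depend on the sequence. It also returns to this ball after every exit.

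Consider a later excursion reaching distance greater than $\eta$. It starts in the $2\rho$-ball, ends in the $\rho$-ball, and decreases $V$ at each step. On its way back it travels at least $3\eta/4$ in steps starting outside the $\eta/4$-ball. Thus $V$ falls by at least $3\eta f(\eta/4)/(8c_0)$, contradicting the choice of $\rho$. ∎

*Proof of Lemma 4:* For $z\in\mathbb C^2$, put $\Psi_k(z)=z\psi_k(s)/s$, where $s^2=z^Tz$. This function is entire, because $\psi_k(s)/s$ is even and entire. Also $D\Psi_k(0)=\epsilon_kI$, and $\|\Psi_k(x)\|=|\psi_k(\|x\|)|$ for real $x$.

If $\|\operatorname{Im}z\|<\tau$, then
$$2(\operatorname{Im}s)^2=|z^Tz|-\operatorname{Re}z^Tz\le2\|\operatorname{Im}z\|^2,\qquad\|z\|^2\le|s|^2+2\tau^2.$$
Let $M$ be the supremum in (B.1). The maximum principle gives $|\psi_k(s)/s|\le M/\tau$ on the strip. Hence $\|\Psi_k(z)\|\le3M\to0$.

For $\lambda\in\mathbb R^{2N}$, define $h_i(u)=\lambda_i^T\Psi_k(u_i-u_i^*)$. For fixed $\lambda$ and $\delta$, this perturbation belongs to $\mathcal H(\delta)$ for large $k$. It tends to zero in $C^2$, and $g^h(u^*)=\epsilon_k\lambda$. Consequently,
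$$u^h-u^*=-\epsilon_k(R^{-1}\lambda+o(1)).\tag{15}$$

The perturbation adds $\lambda_i^T\zeta_i(k')$ to $y_i(k')$, where $\zeta_i$ is the zero-state response of $G_i$ to $\Psi_k(u_i-u_i^*)$. Both $u(k')$ and $\zeta_i(k')$ are determined before $y(k')$ is observed. Stop observing at the last time $k^\circ\le k$ for which all partial sums in (B.2) are at most one.

The likelihood ratio of the stopped observations has the form
$$Z_\lambda=\exp(\lambda^T\mathcal S-\tfrac12\lambda^T\mathcal I\lambda),\qquad\mathcal I=\operatorname{diag}\{\mathcal I_i\},\quad\mathcal I_i=\sigma_i^{-2}\sum_{k'\le k^\circ}\zeta_i(k')\zeta_i(k')^T,$$
with $\mathcal S$ a function of those observations. Causality and Parseval's identity give, on every path,
$$\operatorname{tr}\mathcal I_i\le\|G_i\|_\infty^2/\sigma_i^2.\tag{16}$$
Since $Z_\lambda^2=Z_{2\lambda}e^{\lambda^T\mathcal I\lambda}$, the moment $E_0Z_\lambda^2$ is bounded in $k$. By (B.2) and Cauchy–Schwarz, $\Pr_\lambda(k^\circ<k)\to0$ for every fixed $\lambda$.

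Put $\hat\lambda=-R(\hat u(k)-u^*)/\epsilon_k$ if $k^\circ=k$, and $\hat\lambda=0$ otherwise. The truncated loss is Lipschitz. By (15), for each fixed $\lambda$, the supremum over $\mathcal H(\delta)$ in the risk is at least
$$E_\lambda\min\{L,\|\hat\lambda-\lambda\|_W^2\}-o(1).$$
Integrate against the prior $N(0,\eta^{-1}I)$. The error term vanishes by dominated convergence, since the loss is bounded by $L$. The posterior is Gaussian with covariance $(\eta I+\mathcal I)^{-1}$.

Anderson's lemma [19, Lemma 8.5] states that, for a centered Gaussian vector and a loss with symmetric convex sublevel sets, no shift reduces the expected loss. Together with $\min\{L,x\}\ge x-x^2/L$, it bounds the posterior loss below by
$$\sum_i\operatorname{tr}\big(W_i(\eta I+\mathcal I_i)^{-1}\big)-\frac{3(\operatorname{tr}W)^2}{\eta^2L}.$$
By Cauchy–Schwarz and (16), the $i$th summand is at least
$$\frac{(\operatorname{tr}W_i^{1/2})^2}{2\eta+\|G_i\|_\infty^2/\sigma_i^2}.$$
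Let $k\to\infty$, then $L\to\infty$, and finally $\eta\to0$. The resulting bound holds for every small $\delta>0$. ∎
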